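\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[numbers]{natbib}

\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Communication Versus Latency in Distributed Learning\\ of Decision Lists and Linear Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balcan, Blum, Fine and Mansour showed that two databases can learn a decision
list over $d$ attributes with $O(d\log d)$ bits of communication, whatever the
target error $\epsilon$, using $O(d)$ rounds. Sending a whole sample takes one
round and $\tilde O(d^2/\epsilon)$ bits. We show that no proper learner gets the
best of both. For $\epsilon=1/\mathrm{poly}(d)$ and
$r\le\min(d,1/\epsilon)/d^{o(1)}$, every $r$-round protocol needs
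$d^{2-o(1)}/(r^2\epsilon)$ bits. Thus, with $d^{o(1)}$ rounds, sending the whole
sample is essentially optimal. We also give an efficient $r$-round protocol using
$\tilde O(d^2/(r\epsilon))$ bits. For finding a list consistent with $m\ge d$
given examples our bounds match: the cost is $\tilde\Theta(dm/r)$ until $r$ is
nearly $d$. For consistent learning, and for $\epsilon=O(1/d)$, the lower bounds
hold even if the hypothesis may be any linear separator. It follows that
distributed and streaming linear programming need a number of rounds nearly linear
in the dimension. Finally, we show that for arbitrary hypotheses, the number of
rounds needed to learn decision lists with polynomial communication is
$\min(d,\log(1/\epsilon))$, up to a factor of $O(\log d)$.
\end{abstract}

\section{Introduction}

Two databases know how to learn a good classifier while exchanging very few bits,
but only through a very long conversation. Can the conversation be shortened
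without sending the data after all? \citet{BBFM12} introduced a distributed PAC
model with two costs, total communication and number of rounds, and proposed
studying how one trades against the other. Their results pose the question most
sharply for two classes.

\begin{enumerate}
\item Decision lists over $\{0,1\}^d$ can be learned with $O(d\log d)$ bits per
player, for every $\epsilon$. This is no more than it takes to write down the
answer. However, the protocol spends a round on each alternation of the target
list, and there can be $\Theta(d)$ of them.

\item Linear separators can be learned by boosting, with both communication and
rounds logarithmic in $1/\epsilon$, but the result is a vote of many separators.
To obtain a single separator with comparable communication one can use a
cutting-plane method or Clarkson's algorithm \cite{Cla95}. The bounds on rounds
for both grow linearly with $d$.
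\end{enumerate}

One often chooses these classes because one wants a single list or a single
weight vector at the end. We show that the latency is then unavoidable.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:pac}, is a lower bound of
$d^{2-o(1)}/(r^2\epsilon)$ bits for properly learning decision lists in $r$
rounds. It holds for two players with shared randomness, unlimited samples and
unlimited computation. For any fixed $c>0$ and $\epsilon=d^{-c}$, it shows that
$d^{o(1)}$ rounds save only a factor $d^{o(1)}$ over sending all
$\tilde O(d/\epsilon)$ examples in full, although $O(d)$ rounds reduce the cost to
$O(d\log d)$.

For the problem of finding a list consistent with $m$ given examples we determine
the tradeoff up to logarithmic factors. Theorem \ref{thm:upper} gives an efficient
deterministic protocol with $\tilde O(dm/r)$ bits, and Theorem \ref{thm:exact}
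gives a matching lower bound. In particular, already at $\epsilon=\Theta(1/d)$, a
proper learner using $\tilde O(d)$ bits needs $\tilde\Omega(d)$ rounds. So the
protocol of \cite{BBFM12} has nearly the best latency possible for its
communication.

Theorem \ref{thm:ltf} extends these lower bounds to learners that may output any
linear separator. Consequently, solving a feasible system of $m$ linear
inequalities in $d$ variables takes either $\Omega(m)$ bits or
$\Omega(d/\log^2m)$ rounds. Theorem \ref{thm:improper} treats arbitrary
hypotheses, and shows that their latency is governed by
$\min(d,\log(1/\epsilon))$ instead. At a sufficiently small inverse-polynomial
error, a budget of $\tilde O(d^2)$ bits therefore suffices with $O(\log d)$ rounds
for a non-proper learner, and requires $\tilde\Omega(d)$ rounds for a proper one.

The lower bounds rest on two ideas. First, a consistent decision list can be
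forced to reveal the result of a computation that repeatedly looks up entries in
the players' private tables, with about $d/r$ table bits stored in each example.
Second, a PAC learner may escape this by misclassifying a few examples, so we
make the computation fault-tolerant. This recovers another factor of nearly $d/r$.

Two questions are not settled here. Our upper and lower bounds for proper PAC
learning differ by a factor of $r\cdot d^{o(1)}$. And we do not determine how many
rounds are needed for $\tilde O(d)$ bits when $\epsilon$ is a constant, for either
proper or non-proper learners. Appendix \ref{app:table} lists the bounds.

\subsection{Related Work}

The model is due to \citet{BBFM12} and \citet{DPSV12}. \citet{KLMY19} separate
proper from non-proper learning by total communication, and prove lower bounds
for half-planes by round elimination. \citet{BKMS21} give nearly tight bounds on
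total communication for learning halfspaces over a finite domain.
\citet{AKZ19} adapt Clarkson's algorithm to distributed and streaming linear
programming, with a number of rounds linear in $d$. They prove a tradeoff between
rounds and communication in two dimensions, where about $\log m$ rounds suffice.
Our bounds concern the dependence on $d$. \citet{DF19} and \citet{DaF20} show that
some interaction is needed to learn decision lists and large-margin separators
when each player holds one example and is subject to privacy or communication
limits. In our setting two players hold all the data, and we rule out
polynomially many rounds.

Pointer chasing is the standard source of round lower bounds \cite{NW93}. The
closest techniques to ours are the hidden-pointer chasing of \citet{ACK19} and its
multilayer version \cite{AGLMM24}, developed for graph streams, in which each
pointer is itself the answer to a hard two-party problem. We borrow that idea, and
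analyze our version with the lifting theorem of \citet{CFKMP21}, which builds on
\cite{GPW20}. Our fault-tolerant computation combines summation of a polynomial
one variable at a time \cite{LFKN92} with correction along random lines
\cite{BF90}, in the spirit of \cite{GS95,Spi96}.

\section{Model and Objectives}

There are $k$ players. Player $i$ can sample from a distribution $D_i$ over
$\{0,1\}^d$, and all examples are labeled $+$ or $-$ by one unknown decision list.
A decision list is a sequence of rules ``if $\ell$ then $c$'', where $\ell$ is a
literal and $c$ a label, followed by a default rule. A rule {\em fires} on the
examples that satisfy its literal, and an example receives the label of the first
rule that fires on it. Every decision list is a linear separator.

In {\em PAC learning} the goal is to find, with probability at least $2/3$, a
hypothesis of error at most $\epsilon$ under $D=\frac1k\sum_iD_i$. In
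{\em consistent learning} the players hold at most $m$ examples in total, and the
hypothesis must be correct on all of them with probability at least $2/3$. A
learner is {\em proper} if its hypothesis is a decision list. For $k=2$, a PAC
learner with $\epsilon<1/(2m)$ gives a consistent learner: each player uses the
uniform distribution on its examples.

\subsection*{Communication and Rounds}

In one round, each player sends a message to a center that has no data, and the
center replies to each player. The center outputs the hypothesis. We count total
bits in the worst case, and $\tilde O$ hides factors polylogarithmic in
$d,k,m,1/\epsilon$. Logarithms are base 2.

All lower bounds are for $k=2$ with shared randomness. The two players can then
simulate the center themselves, so $r$ rounds become at most $2r$ alternating
messages. Except in Section \ref{sec:improper}, the lower bounds apply to any such
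two-party protocol, even if only one player learns the hypothesis.

\section{Baseline approaches and a tradeoff}

There are $2^{O(d\log d)}$ decision lists. So it suffices for PAC learning to
find a list consistent with $m=O(d\log d/\epsilon+k)$ examples, drawn in equal
numbers by the players. This can be done in one round with $O(dm)$ bits.
Alternatively one can distribute Rivest's greedy algorithm \cite{Riv87} as in
\cite{BBFM12}, using $O(d)$ rounds and $O(kd\log d)$ bits. We interpolate between
these by telling the center about a rule shortly before it becomes usable.

\begin{theorem}\label{thm:upper}
For $1\le r\le d$, a consistent decision list can be found deterministically, in
polynomial time, with $r$ rounds and $\tilde O(kd+dm/r)$ bits. Hence decision lists
can be properly PAC learned with $r$ rounds and $\tilde O(kd+d^2/(r\epsilon))$ bits.
\end{theorem}

\begin{proof}
Assume $r\ge2$. A default can be replaced by rules for $x_1$ and $\bar x_1$, so we
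need consider only the $4d$ rules that have literals. The center builds a list from
the top. An example is {\em dead} once a rule in this list fires on it, and
{\em live} before that. The {\em blockers} of ``if $\ell$ then $c$'' are the live
examples that satisfy $\ell$ and do not have label $c$. The {\em opposite} of a
rule has the same literal and the other label.

Let $T=\lfloor r/2\rfloor$ and $\tau=\lfloor m/T\rfloor$. Give each example a name
of $\tilde O(1)$ bits. We run $T$ phases of two rounds each.
\begin{enumerate}
\item Each player names its examples that died in the previous phase. For each
rule it also counts its own blockers, rounds a nonzero count up to a power of two,
and reports the result if it has changed.
\item The center {\em opens} each unopened rule whose reported counts sum to at
most $2\tau$, and announces these rules.
\item The players name the blockers of the newly opened rules.
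\item As long as possible, the center appends an unused open rule all of whose
named blockers it knows to be dead. If the opposite rule is open, the center marks
the named blockers of that rule as dead. It then announces the appended rules.
\end{enumerate}
An appended rule has no blockers, so no example is ever misclassified. We claim
that each phase kills more than $\tau$ examples or kills all that remain. This
implies that $T$ phases suffice.

Suppose at most $\tau$ examples die in a phase. Every rule that had at most $\tau$
blockers at the start of the phase is open. This includes the opposite of every
appended rule, since all of its blockers die. So the center knows exactly which
examples are dead. If a live example remains, consider the first rule of the
target list that fires on one. That rule now has no blockers, so it had at most
$\tau$ at the start and is open. The center has therefore appended it, and the
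example is dead, a contradiction.

Each reported count changes $O(\log m)$ times, and each rule is opened and appended
at most once. This accounts for $\tilde O(kd)$ bits. The rest consists of at most
$m+8d\tau=O(dm/r)$ names.
\end{proof}

\section{A problem that needs many rounds}

Let $q\le M=2^\beta$ be powers of two. There are $L$ tables
$\pi_1,\dots,\pi_L:\{0,1\}^\beta\to\{0,1\}^\beta$. They define pointers
$p_1=0^\beta$ and $p_{t+1}=\pi_t(p_t)$. Bit $j$ of $\pi_t(u)$ is the inner product
modulo 2 of two strings $a_{t,u,j},b_{t,u,j}\in\{0,1\}^\kappa$. Player 1 holds the
$a$'s and player 2 the $b$'s. The {\em chasing problem} is to output the first
$\log q$ bits of $p_{L+1}$.

We use the round-preserving randomized lifting theorem, specialized to inner
product.

\begin{theorem}[\cite{CFKMP21}]\label{thm:lift}
There is a constant $c_0$ with the following property. Let $N\ge2$,
$\kappa\ge c_0\log N$, and let $\phi$ be a function on $\{0,1\}^N$. Suppose a
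randomized protocol with $s$ messages and $C\le2\kappa N$ bits announces
$\phi(\langle a_1,b_1\rangle,\dots,\langle a_N,b_N\rangle)$ with probability at
least $2/3$, for all $a_i,b_i\in\{0,1\}^\kappa$. Then a randomized algorithm
computes $\phi$ with probability at least $7/12$ on every input, by querying
$O(C/\kappa+1)$ input bits in total, in $s$ batches of parallel queries.
\end{theorem}

\begin{lemma}\label{lem:chase}
There is a constant $c_1$ such that if $L=8r+4$ and
$c_1\log(LM\beta)\le\kappa\le q$, then solving the chasing problem with probability
$2/3$ using $2r+1$ messages takes $\Omega(\kappa LM)$ bits.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:lift} it suffices to show that an algorithm making $Q$ queries
to the tables in $L/4$ batches needs $Q\ge LM/16$ to succeed with probability
$7/12$. Let the tables be independent random permutations, and fix the coins of
the algorithm. We help it in two ways. A query reveals a whole table entry. And
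after each batch, every table with more than $M/2$ known entries is revealed
completely. At most $2Q/M$ tables are revealed in this way.

Call the $L$ entries $\pi_t(p_t)$ the {\em path}. Condition on the history between
two batches, and suppose the first unknown path entry is in table $t$. Then
$p_{t+1}$ is uniform over at least $M/2$ values, independently of the later
tables. As these are permutations, each later pointer takes any given value with
probability at most $2/M$.

Thus a batch can find the first unknown path entry, and each of its other queries
finds a new path entry with probability at most $2/M$. Including the revealed
tables, the expected number of path entries known at the end is at most
$L/4+4Q/M$. By Markov's inequality the whole path is known with probability at
most $1/4+4Q/(LM)$. If it is not known, any answer is correct with probability at
most $(M/q)(2/M)\le1/12$, where we take $c_1\ge24$. So $7/12\le1/3+4Q/(LM)$, as
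desired.
\end{proof}

\section{Decision Lists}

\subsection{Expressing implications by examples}\label{sec:impl}

Consider an ordered sequence of {\em registers}, each with a finite alphabet. One
of them is designated as the output. An {\em implication} has the form
\[
\text{if } R_1\in A_1,\ \dots,\ R_j\in A_j \quad\text{then}\quad R\in A,
\]
where $j\ge0$ and the registers $R_1,\dots,R_j$ precede $R$. An {\em atom} is a
pair consisting of a register and a value. For the implication above, let $I$ be
the set of atoms $(R_i,v)$ with $v\notin A_i$, and let $O$ be the set of atoms
$(R,v)$ with $v\notin A$.

We use two Boolean attributes $u,u'$ for each atom $u$, and two more attributes
$z^+,z^-$. We write an example as the set of its attributes that equal 1, and put
$I'=\{u':u\in I\}$. Each implication contributes three labeled examples:
\begin{equation}\label{eq:three}
(O\cup\{z^+\},\,+),\qquad (O\cup I'\cup\{z^-\},\,-),\qquad
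(I'\cup I\cup\{z^+\},\,+).
\end{equation}
Let $F$ be the set of atoms of the output register. We add four {\em anchors}:
\begin{equation}\label{eq:anchors}
(\emptyset,-),\qquad(\{z^+\},+),\qquad(\{z^+,z^-\},-),\qquad(F\cup\{z^-\},+).
\end{equation}
A hypothesis {\em breaks} an implication if it errs on one of its three examples.

Suppose an assignment of values to the registers satisfies all the implications.
Call its atoms {\em true} and all other atoms {\em false}.

\begin{lemma}\label{lem:real}
The examples (\ref{eq:three}) and (\ref{eq:anchors}) are consistent with a decision
list.
\end{lemma}

\begin{proof}
For each true atom $u$, in register order, write ``if $u$ then $+$; if $u'$ then
$-$''. Finish with ``if $z^-$ then $-$; if $z^+$ then $+$; else $-$''. The anchors
and the first example in (\ref{eq:three}) are clearly correct. The third is correct
because $u$ precedes $u'$. The second could be wrong only if $O$ contains a true
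atom. But then the conclusion of the implication fails, so its premise fails too.
Hence $I$ contains a true atom, whose primed rule comes earlier.
\end{proof}

Conversely, any accurate list must respect the implications.

\begin{lemma}\label{lem:extract}
From a decision list that is correct on the anchors one can extract a set $J$ of
atoms and an atom $u^*\in J\cap F$ with the following property. For every unbroken
implication, if $J\cap O\ne\emptyset$ then $J\cap I\ne\emptyset$.
\end{lemma}

\begin{proof}
Consider the first rule that fires on any anchor. It cannot fire on two anchors
with different labels. This excludes the literal $z^+$ (second and third anchors),
$z^-$ (third and fourth), the negation of $z^+$ (first and fourth), and every other
negative literal as well as the default (first and second). So its literal is some
$u^*\in F$. Call the list up to and including this rule the {\em prefix}. All
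literals in the prefix are positive, and none is $z^+$ or $z^-$. Let $J$ be the
set of unprimed atoms in the prefix.

Suppose an implication is unbroken and $J\cap O\neq\emptyset$. The first rule that
fires on its first example lies in the prefix, has a literal in $O$, and has label
$+$. The first rule that fires on its second example comes no later and has label
$-$, so its literal is in $I'$. The first rule that fires on its third example
comes no later than that and has label $+$, so its literal is in $I$.
\end{proof}

Call a register {\em clean} if $J$ contains none of its false atoms. We use Lemma
\ref{lem:extract} in the following form.
\begin{quote}
$(*)$ If an unbroken implication has a true premise involving only clean
registers, then $J$ contains no atom that violates its conclusion.
\end{quote}

\subsection{Expressing the chasing problem by implications}

We need a circuit for inner product. To allow for errors later, we let it compute
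a register in several redundant ways.

\begin{defn}
A {\em network} for $\kappa$-bit inner product is a sequence of registers. Each
input register holds a function of $a$ alone or of $b$ alone. Every other register
has one or more {\em gates}. A gate is a table on at most two earlier registers,
and for all $a,b$, all gates of a register give the same value. The last register
is binary and holds $\langle a,b\rangle$. The {\em size} $\sigma$ is the number of
atoms plus the number of table rows.

Declare some input registers and gates {\em faulty}. An input register is
{\em damaged} if it is faulty. Any other register is damaged if each of its gates
is faulty or reads a damaged register. The network has {\em tolerance} $\rho$ if
fewer than $\rho$ faults never damage the last register.
\end{defn}

\noindent{\em Example (the plain network):} Take the bits of $a$ and $b$ as inputs,
multiply them in pairs, and keep a running sum. This has size $O(\kappa)$ and
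tolerance 1.

\medskip
Fix a network and an instance of the chasing problem. For each $t\le L+1$ we use
$\beta$ binary registers for $p_t$, followed by one {\em selector} register with
$q$ values, holding the first $\log q$ bits of $p_t$. Call the remaining bits of
$p_t$ its {\em suffix}. For $t\le L$, these are followed by $\beta$ copies of the
network. Copy $j$ runs on $a_{t,p_t,j}$ and $b_{t,p_t,j}$, and its last register is
bit $j$ of $p_{t+1}$. The output register is the selector of $p_{L+1}$. We use the
following weighted implications.

\begin{description}
\item[Start (weight 1):] Each bit of $p_1$ is 0, with empty premise.
\item[Select (weight 1):] For $j\le\log q$ and $v\in\{0,1\}$: if bit $j$ of $p_t$ is
$v$, then the selector of $p_t$ lies in $\{\omega:\omega_j=v\}$.
\item[Look up (weight $1/\rho$):] For each input register $R$ of a network at stage
$t$, each possible suffix $s$, and each value $v$: if the suffix of $p_t$ is $s$
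and its selector lies in
\[
\{\omega:\ R \text{ would hold } v \text{ if } p_t \text{ were } (\omega,s)\},
\]
then $R=v$.
\item[Compute (weight $1/\rho$):] For each row of each gate: if the registers read
have the values in that row, then the register computed has the value in that row.
\end{description}

The actual computation satisfies all of these, so Lemma \ref{lem:real} applies.
Each look-up implication is known to one player, and the others are known to both.
Note that one look-up implication carries information about $q$ table entries. The
number of attributes and the total weight are
\begin{equation}\label{eq:count}
O\big(L(q+\beta\sigma)\big)\qquad\text{and}\qquad
W=O\Big(L\beta\Big(1+\frac{\sigma M}{\rho q}\Big)\Big).
\end{equation}
Any further attributes are set to 0 in all examples.

\begin{lemma}\label{lem:decode}
Suppose a decision list is correct on the anchors and breaks implications of total
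weight less than 1. Then $u^*$ is the answer to the chasing problem.
\end{lemma}

\begin{proof}
No implication of weight 1 is broken, and fewer than $\rho$ of the others are. We
show by induction that the bits and the selector of $p_t$ are clean.

The bits of $p_1$ are clean by $(*)$. If the bits of $p_t$ are clean then so is its
selector, since every false value differs from the true one in some bit. Each input
register and each gate at stage $t$ has exactly one implication with a true
premise. Declare it faulty if that implication is broken. By $(*)$ and induction
along the network, every undamaged register is clean. There are fewer than $\rho$
faults, so the bits of $p_{t+1}$ are clean.

In particular the output register is clean, so its atom $u^*\in J$ is true.
\end{proof}

\subsection{Consistent learning}

We can now show that Theorem \ref{thm:upper} is tight for consistent learning.

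\begin{theorem}\label{thm:exact}
There is a constant $c>0$ such that for $m\ge d$ and $1\le r\le cd/\log^2m$, every
$r$-round proper consistent learner for decision lists communicates
$\Omega\big(\frac{dm}{r\log m}\big)$ bits.
\end{theorem}

\begin{proof}
Use the plain network and $L=8r+4$. For a small constant $c'$, let $q$ and $M$ be
the largest powers of two not exceeding $c'd/L$ and $c'm/L$ respectively. Let
$\kappa=\lfloor q/\log m\rfloor$, so that $\beta\sigma=O(q)$. By (\ref{eq:count})
we use $O(Lq)\le d$ attributes and $O(LM)\le m$ examples. For small enough $c$, the
condition of Lemma \ref{lem:chase} holds.

The players build their examples and run the learner. A player who knows the
hypothesis announces $u^*$, using one more message of $\log q\le\kappa$ bits. By
Lemma \ref{lem:decode} this solves the chasing problem. So the learner uses
$\Omega(\kappa LM)=\Omega(dm/(r\log m))$ bits.
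\end{proof}

\section{Fault tolerance and PAC learning}

For small $\epsilon$, Theorem \ref{thm:exact} gives a PAC lower bound of only
$\tilde\Omega(d/(r\epsilon))$. The reason is that one broken implication ruins the
computation, so each example needs mass above $\epsilon$ and there can be only
$1/\epsilon$ of them. To fit in more data we use a network whose tolerance is
nearly its size.

\begin{lemma}\label{lem:network}
There is a network for $\kappa$-bit inner product with size at most $\kappa\Lambda$
and tolerance at least $\kappa/\Lambda$, where
$\Lambda=2^{O(\sqrt{\log\kappa}\,\log\log\kappa)}$.
\end{lemma}

\begin{proof}
Let $\nu=\lceil\sqrt{\log\kappa}\,\rceil$ and $s=\lceil\kappa^{1/\nu}\rceil$. Let
$\F$ be a field of characteristic 2 with $2\nu s<|\F|\le4\nu s$, and fix
$A\subseteq\F$ of size $s$. Put $N=|\F|^\nu$, so that
$\kappa\le N\le(8\nu)^\nu\kappa$.

Pad $a$ and $b$ with zeros and view them as functions on $A^\nu$. Extend them to
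polynomials $\hat a,\hat b$ on $\F^\nu$ of degree less than $s$ in each variable.
The input registers hold all values of $\hat a$ and $\hat b$. Define
\[
P_0=\hat a\hat b,\qquad P_i(y)=\sum_{\alpha\in A}P_{i-1}(y^{i\to\alpha})
\quad(1\le i\le\nu),
\]
where $y^{i\to\alpha}$ is $y$ with coordinate $i$ replaced by $\alpha$. Then $P_\nu$
is the constant $\langle a,b\rangle$.

Each $P_i$ has total degree less than $|\F|-1$. Since
$\sum_{\lambda\in\F}\lambda^j=0$ for $0\le j<|\F|-1$, it sums to zero along every
line. Thus, for every direction $v\in\F^\nu$,
\begin{equation}\label{eq:vote}
P_i(y)=\sum_{\alpha\in A}\ \sum_{\lambda\ne0}P_{i-1}(y^{i\to\alpha}+\lambda v).
\end{equation}
Call this sum a {\em vote}. It has $\ell=s(|\F|-1)$ terms. For uniformly random $v$,
each term reads a uniformly random point.

The network has a register for each $P_i(y)$. For $i=0$ it has one multiplication
gate. For $i\ge1$ we choose $9\ell$ random directions, independently for all $i,y$.
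For each direction we evaluate (\ref{eq:vote}) by a separate chain of additions,
the last of which is a gate of the register $P_i(y)$. The last register of the
network has $N$ gates, testing $P_\nu(y)\ne0$ for each $y$.

Let $\rho=N/(4\ell)$. Fix $i$ and sets $Z,Y\subseteq\F^\nu$ with $|Z|\le2\rho$ and
$|Y|\ge\rho$. A vote reads a point of $Z$ with probability at most
$\ell|Z|/N\le1/2$. So the probability that all votes for all $y\in Y$ do so is at
most $2^{-9\ell\rho}=2^{-9N/4}$. There are at most $4^N$ pairs $(Z,Y)$. We can
therefore fix the directions at each level so that this happens for no pair.

Now suppose there are fewer than $\rho$ faults. Let $Z_i$ be the set of $y$ for
which $P_i(y)$ is damaged. Then $|Z_0|<\rho$. If $y\in Z_i$ with $i\ge1$, either
some chain for $P_i(y)$ contains a fault or every vote for it reads $Z_{i-1}$. Fewer
than $\rho$ points are of the first kind. If $|Z_{i-1}|\le2\rho$, fewer than $\rho$
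are of the second kind. By induction $|Z_\nu|<2\rho$. Since $3\rho<N$, the last
register is undamaged.

The size is $O(\nu N\ell^2|\F|^2)$. Both $(8\nu)^\nu$ and $|\F|$ are
$2^{O(\sqrt{\log\kappa}\log\log\kappa)}$, which gives the stated bounds.
\end{proof}

\begin{theorem}\label{thm:pac}
There is a quantity $\Gamma=2^{O(\sqrt{\log d}\,\log\log d)}\log^2(d/\epsilon)$
such that for $1\le r\le\min(d,1/\epsilon)/\Gamma$, every $r$-round proper PAC
learner for decision lists communicates at least
\[
\frac{d^2}{\Gamma\,r^2\,\epsilon}\quad\text{bits.}
\]
\end{theorem}

\begin{proof}
Let $\Lambda$ bound the factor in Lemma \ref{lem:network} for all $\kappa\le d$. Put
$B=\log(d/\epsilon)$ and $L=8r+4$, and let $\Gamma$ be a large constant times
$B^2\Lambda^3$. For a small constant $c'$, choose $q$ and then $M$ to be the largest
powers of two with
\[
q\le\frac{c'd}{L},\qquad \frac Mq\le\frac{c'}{\epsilon LB\Lambda^2},
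\qquad\text{and set}\qquad \kappa=\Big\lfloor\frac{q}{B\Lambda}\Big\rfloor .
\]
The bound on $r$ ensures that $M\ge q$ and $\kappa\ge c_1B$. Also $\beta\le B$ and
$LM\beta\le d/\epsilon$, so Lemma \ref{lem:chase} applies. Use the network of Lemma
\ref{lem:network}. We have $\beta\sigma\le q$ and $\sigma/\rho\le\Lambda^2$. By
(\ref{eq:count}) there are at most $d$ attributes, and $12W\epsilon<1$.

Each player puts half of its mass uniformly on the anchors. For the other half it
picks an implication it knows, with probability proportional to weight, and then
one of the three examples of that implication at random. Under the mixture $D$,
each anchor has mass at least $1/8$. An implication of weight $w$ contributes at
least $w/(12W)$ to the mass of each of its examples.

A list of error at most $\epsilon$ is therefore correct on the anchors and breaks
total weight less than 1. By Lemma \ref{lem:decode}, one more message of $\log q$
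bits solves the chasing problem. So the communication of the learner is
\[
\Omega(\kappa LM)=\Omega\Big(\frac{q^2}{\epsilon B^2\Lambda^3}\Big)
=\Omega\Big(\frac{d^2}{r^2\epsilon B^2\Lambda^3}\Big).\qedhere
\]
\end{proof}

\section{Linear Separators}

Allowing the learner to output a linear separator makes the search for a
consistent hypothesis convex. It does not make it faster.

\begin{theorem}\label{thm:ltf}
Theorem \ref{thm:exact} holds for learners that may output any linear separator.
So does Theorem \ref{thm:pac}, provided $\epsilon\le c/d$ for a small constant $c$.
\end{theorem}

\begin{proof}
We add examples that force the weight of the true output atom to dominate. Let
$K=O(L\log d)$ be an odd integer, fixed below. Introduce attributes $y_{i,j}$ for
$0\le i\le K$ and $j\in\{1,2,3\}$. Identifying labels with $\pm1$, add the examples
\begin{enumerate}
\item $(\{u,z^+\},+)$ for each atom $u$ of a selector;
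\item $(\{y_{0,j},z^-\},+)$ for each $j$, and
$(\{y_{i,j},y_{i-1,1},y_{i-1,2},y_{i-1,3}\},(-1)^i)$ for each $i\ge1$ and $j$;
\item $(F\cup\{y_{K,1}\},+)$.
\end{enumerate}
These are consistent with the list of Lemma \ref{lem:real}, once we insert ``if
$y_{i,j}$ then $(-1)^i$'', in decreasing order of $i$, before the rule for $z^-$.
There are $O(Lq+K)$ new examples and $O(K)$ new attributes, and $K=O(Lq)$ in both
theorems. So they fit after decreasing $c'$. In the PAC case give each new example
weight 1, as if it were an implication. This adds $O(d)$ to $W$, and $12W\epsilon<1$
still holds. A successful hypothesis is then correct on all new examples.

Let the hypothesis predict $+$ when $w_0+w\cdot x>0$, and write $w(S)$ for the sum
of its coefficients on a set $S$ of attributes. The first three anchors give
$-(w_0+w_{z^-})\ge w_{z^+}>-w_0\ge0$. After scaling we may assume
\[
w_0+w_{z^-}=-1,\qquad -1\le w_0\le0,\qquad w_0+w_{z^+}\le1 .
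\]
The last two examples in (\ref{eq:three}) then show that every unbroken implication
satisfies
\begin{equation}\label{eq:lin}
w(O)\le w(I)+2 .
\end{equation}
The examples of type 1 give $w_u\ge-1$ for all selector atoms $u$. Those of type 2
give $(-1)^iw_{y_{i,j}}\ge2^i$ by induction, because $3\cdot2^{i-1}-1\ge2^i$. The
example of type 3 then gives $w(F)>2^K$.

Let $\xi(R)$ be the sum of $w_u$ over the false atoms $u$ of register $R$. By
(\ref{eq:lin}), $\xi\le2$ for the bits of $p_1$. Suppose $\xi\le X$ for the bits of
$p_t$, where $X\ge2$. Each false atom of its selector lies in the set $O$ of a
select implication with a true premise. There $w(O)\le X+2$, so that atom has
$w_u\le X+2+q$. By (\ref{eq:lin}) again, each non-faulty input register at stage $t$
has
\[
\xi\le q(X+2+q)+\beta X+2\le d^{O(1)}X .
\]
Any other undamaged register has a non-faulty gate that reads only undamaged
registers, and its $\xi$ is at most the sum of theirs plus 2. Starting from the
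last register of a network, which is undamaged, unfold these gates into a formula.
The formula has $O(\kappa)$ nodes for the plain network, and $O((2\ell)^\nu)=O(N^2)$
nodes for the network of Lemma \ref{lem:network}. Both are $d^{O(1)}$. So the bits
of $p_{t+1}$ have $\xi\le d^{O(1)}X$.

It follows that each false atom of the output register has $w_u\le Y$, for some
$Y=d^{O(L)}$ that does not depend on $K$. Choose $K$ with $2^K\ge qY$. Since
$w(F)>qY$, the true atom has coefficient greater than $Y$. So the answer to the
chasing problem is the atom of $F$ with the largest coefficient, and both proofs
conclude as before.
\end{proof}

\noindent{\em Example (linear programming):} Finding a consistent separator amounts
to solving $m$ linear inequalities with coefficients in $\{-1,0,1\}$. Clarkson's
algorithm does this in $O(d\log m)$ rounds with $\mathrm{poly}(d,\log m)$ bits
\cite{Cla95,AKZ19}. By Theorem \ref{thm:ltf}, any protocol with at most
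$cd/\log^2m$ rounds needs $\Omega(m)$ bits. A streaming algorithm with $r$ passes
gives a protocol with $2r$ messages, each the size of its memory. So in the same
range of $r$ it needs $\Omega(dm/(r^2\log m))$ bits of memory.

\section{Boosting and non-proper learning}\label{sec:improper}

Some restriction on the hypothesis is necessary in the preceding theorems.
Distributed boosting \cite{BBFM12} learns decision lists non-properly with
$O(\log(1/\epsilon))$ rounds and $\tilde O(d^2)$ bits. Together with the
$O(d)$-round protocol, this gives communication $\mathrm{poly}(d)$ in
$O(\min(d,\log(1/\epsilon)))$ rounds. We show that this is optimal up to a factor of
$O(\log d)$. As in \cite{KLMY19}, the idea is that no hypothesis fits two samples
that give one point opposite labels.

\begin{theorem}\label{thm:improper}
Let $b=\lfloor\min(d,\log\frac1{4\epsilon})/(2r+4)\rfloor\ge1$. Every $r$-round PAC
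learner for decision lists, with any kind of hypothesis, communicates
$\Omega(2^b/r^2)-O(1)$ bits.
\end{theorem}

\begin{proof}
Take a complete tree of arity $2^b$ and depth $n=2r+4$. Player 1 holds a pointer to
a child at each internal node of even depth, and a bit at each leaf. Player 2 holds
a pointer at each node of odd depth. Finding the bit at the end of the resulting
path from the root, with probability $2/3$ and at most $n-2$ messages, takes
$\Omega(2^b/n^2)$ bits \cite{KNTZ01,CCM16}.

Identify leaves with strings of $bn\le d$ bits. Player 1 labels $+$ the leaves that
have bit 1 and whose root paths obey all its pointers along the way. Player 2
labels $-$ the leaves whose root paths obey all of its own. They run the learner on
the uniform distributions over these sets. If player 1's set is empty, it already
knows that the answer is 0, so it uses arbitrary data and says so at the end.

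If the answer is 1, the final leaf has both labels, and every hypothesis errs on
one of the two sets. If the answer is 0, the data is consistent with the following
decision list. Find the first bit at which the input leaves the true path. Output
$+$ if this happens at a node of player 2, and output $-$ if it happens at a node of
player 1 or never. Each example has mass at least $2^{-bn}/2>\epsilon$, so a
successful hypothesis makes no error. Both players know the center's hypothesis,
and two more messages of $O(1)$ bits distinguish the cases.
\end{proof}

\appendix

\section{Table of results}\label{app:table}

The table gives bits of communication for two players and $r$ rounds, when the
target is a decision list over $\{0,1\}^d$. The ranges of $r$ are those in the
theorems.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Task} & {\bf Hypothesis} & {\bf Upper bound} & {\bf Lower bound}\\\hline
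Consistent, $m\ge d$ & list or separator & $\tilde O(dm/r)$ & $\tilde\Omega(dm/r)$\\\hline
PAC, $\epsilon=1/\mathrm{poly}(d)$ & list & $\tilde O(d^2/(r\epsilon))$ & $d^{2-o(1)}/(r^2\epsilon)$\\
~~~ with $\epsilon\le c/d$ & separator & $\tilde O(d^2/(r\epsilon))$ & $d^{2-o(1)}/(r^2\epsilon)$\\\hline
PAC, $\epsilon\ge2^{-d}$ & arbitrary & $\tilde O(rd^2)\,\epsilon^{-O(1/r)}$ \ \cite{BBFM12} & $\Omega(\epsilon^{-\Omega(1/r)}/r^2)-O(1)$\\\hline
\end{tabular}
\end{center}

\end{document}
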